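\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\ind{\mathbf{1}}
\def\eps{\varepsilon}
\def\ar{\alpha_{\rm rg}}
\def\am{\alpha_{\rm M}}
\def\sr{s_{\rm rg}}
\def\cT{\mathcal{T}}
\def\cK{\mathcal{K}}
\def\cH{\mathcal{H}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}{Condition}

\begin{document}

\title{On the Ignition Threshold of Spatial Neural Networks\\ with Large Connection Range}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The response of a neuronal culture to a stimulus is usually computed by bootstrap percolation on a directed random graph, although its connections have a limited range. We determine when this gives the right answer. We place $N$ neurons on a lattice torus of dimension $d\ge2$, and let each draw its inputs independently from a radially nonincreasing Lipschitz kernel of range $L$. The in-degree law is fixed, has finite variance, charges values below the quorum, and has an S-shaped response curve. When $L\to\infty$, $N/L^d\to\infty$ and $L^{-d}\log N\to\gamma\in[0,\infty]$, we prove that the network ignites at a sharp threshold $\alpha_c(\gamma)$, given by an entropy minimization problem. This threshold moves continuously from the random graph value to the Maxwell equal-area point. For $d\le7$ it leaves the random graph value like $\gamma^{4/(8-d)}$, with a constant given by a nucleation barrier in dimension $d-2$. If the Maxwell point is positive, we find the rate at which it is approached, which is exponential in the plane. If the active phase is strictly favored without stimulus, then $\alpha_c$ vanishes at a finite $\gamma$. In this model the results confirm the crossover scale predicted by Tlusty and Eckmann, and replace both of their scaling laws.
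\end{abstract}

\section{Introduction}
In the quorum model of a neuronal culture \cite{Coh}, a stimulus fires each neuron with probability $\alpha$, and any neuron with at least $\Omega$ fired inputs then fires in turn. Amini \cite{Ami} computed the final fraction of fired neurons when the network is a directed random graph with given degrees. For the degree laws used to fit the experiments, this fraction jumps at a critical stimulus $\ar$. A culture, however, is grown on a plane, and its connections have a range $L$. For the validity of the random graph approximation, \cite{Ami} refers to Tlusty and Eckmann \cite{TE}. They argued heuristically that a network of $N$ neurons in dimension $d$ behaves like a random graph as long as $\gamma=L^{-d}\log N$ is small, and that larger networks are ignited by rare nuclei. They predicted that the critical stimulus lies below $\ar$ by an amount of order $\gamma^{1/2}$ for small $\gamma$, and is of order $1/\gamma$ for large $\gamma$.

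In this paper we solve this problem in the limit of large range. We find the threshold and the final fraction for every $\gamma$, and we compute the behavior of the threshold at both ends of the crossover.

The closest rigorous work that we know is by Falgas-Ravry and Sarkar \cite{FS}, on random geometric graphs of logarithmic degree. In the plane they determine when a large local outbreak spreads. They also give a variational condition that is sufficient for such an outbreak to occur, and conjecture that it is necessary. Our graphs are sparse, and the randomness of the wiring contributes to the nuclei at leading order. Nucleation in sparse undirected spatial networks has been studied by simulations and physical arguments in \cite{Xue,Zha}. The equal-area rule is classical for Kac limits in equilibrium \cite{LP}. It also governs deterministic spatially coupled recursions into which a seed is inserted \cite{YJNP,Kas}.

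We use an exact correspondence with a zero-temperature random field Ising model, of the kind introduced in \cite{Set}. For such models, M\"uller and Silva \cite{MS} and Nandi, Biroli and Tarjus \cite{NBT} developed a non-rigorous theory of rare droplets, and $8$ is the expected upper critical dimension of the spinodal. In \cite{MS}, a stationary point of the cost of the disorder is obtained from an equation in two fewer dimensions, in the spirit of Parisi and Sourlas \cite{PS}. We borrow this construction, and prove that near $\ar$ it is asymptotically the global optimum.

\subsection{Notation and definitions}
Let $J$ be a probability density on $\RR^d$, and let $D$ be a random nonnegative integer. The neurons are the $N=n^d$ points of $(\ZZ/n\ZZ)^d$. Independently of the others, each neuron $x$ samples a copy of $D$, and then samples that many inputs independently. Each input is equal to $y$ with probability proportional to $J((x-y)/L)$, where $L=L(n)$ is an integer. Repeated inputs count with multiplicity, as in the configuration model. At time $0$ each neuron is fired independently with probability $\alpha$. A neuron is fired at time $t+1$ if, at time $t$, it is fired or at least $\Omega$ of its inputs are. We write $\Phi_n(\alpha)$ for the (random) final fraction of fired neurons.

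For $s\in[0,1]$ put
$$\psi(s)=\PP({\rm Bin}(D,s)\ge\Omega),\qquad g_\alpha=\alpha+(1-\alpha)\psi,\qquad A(s)=\frac{s-\psi(s)}{1-\psi(s)},$$
so that $g_\alpha(s)-s=(1-\psi(s))(\alpha-A(s))$. The following is assumed throughout.

\begin{condition}\label{cond}
The objects $d$, $J$, $\Omega$ and the law of $D$ do not depend on $n$, and:
\begin{enumerate}
\item $d\ge2$, and $J$ is Lipschitz, radial, nonincreasing in $|x|$, and supported in the unit ball;
\item $\Omega\ge2$, $\EE D^2<\infty$ and $\PP(D<\Omega)>0$;
\item there are $0<\sr<s_{\min}<1$ such that $A'<0$ on $(\sr,s_{\min})$, $A'>0$ outside $[\sr,s_{\min}]$, and $A''(\sr)<0$ (the response is S-shaped);
\item $L\to\infty$, $n/L\to\infty$ and $L^{-d}\log N\to\gamma\in[0,\infty]$.
\end{enumerate}
\end{condition}

Let $u_-(\alpha)$ and $u_+(\alpha)$ be the smallest and largest fixed points of $g_\alpha$, and let $\ar=A(\sr)$. For $A(s_{\min})<\alpha<\ar$ these two points are distinct and attracting. Between them lies one repelling fixed point $u_*(\alpha)$, which decreases with $\alpha$. On the random graph with independent in- and out-degrees, the final fraction tends to $u_-(\alpha)$ for $\alpha\ne\ar$ \cite[Theorem 1]{Ami}. Define the \emph{pressure} and the \emph{Maxwell point} by
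$$P(\alpha)=\int_{u_-(\alpha)}^{u_+(\alpha)}(g_\alpha(s)-s)\,ds,\qquad \am=\inf\{\alpha\in[0,\ar]:P(\alpha)>0\}.$$
When there are three fixed points, $P'(\alpha)=\int_{u_-}^{u_+}(1-\psi)>0$. Since $P(\ar)>0$, we have $\am<\ar$.

An atypical region of the network will be described by a \emph{medium}. This is a measurable family $F=(F_x)_{x\in\RR^d}$ of absolutely continuous distribution functions on $[0,1]$ such that $F_x(t)\ge t$, with equality for all $x$ outside a bounded set. Its \emph{cost} is
$$H(F)=\int_{\RR^d}H_x\,dx,\qquad H_x=\int_0^1F_x'(t)\log F_x'(t)\,dt .$$
Consider the monotone map
$$T_{F,\alpha}s(x)=\int J(x-y)\,F_y\big(g_\alpha(s(y))\big)\,dy .$$
The iterates $s_t=T_{F,\alpha}^t0$ increase to a limit $s_{F,\alpha}$. We say that $F$ \emph{ignites} at $\alpha\in(\am,\ar)$ if $s_{F,\alpha}\ge u_+(\alpha)$ everywhere. Finally, let
\begin{align*}
\Gamma(\alpha)&=\inf\{H(F):F\text{ ignites at }\alpha\},\\
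\alpha_c(\gamma)&=\inf\{\alpha\in(\am,\ar):\Gamma(\alpha)<\gamma\},
\end{align*}
where the second infimum is $\ar$ if the set is empty.

We write w.h.p.\ for ``with probability tending to one''. The ball of radius $r$ about $x$ is $B(x,r)$, with $B_r=B(0,r)$ and $\omega_d=|B_1|$. The positive constants $c,C$ may change from line to line.

\subsection{Statement of results}
\begin{theorem}\label{thm-main}
Assume Condition \ref{cond}. The function $\Gamma$ is positive, finite and strictly decreasing on $(\am,\ar)$. The function $\alpha_c$ is continuous and nonincreasing on $[0,\infty]$, with $\alpha_c(0)=\ar$ and $\alpha_c(\infty)=\am$. For every $\alpha\in(0,1)$:
\begin{enumerate}
\item if $\alpha<\alpha_c(\gamma)$, then $\Phi_n(\alpha)\to u_-(\alpha)$ in probability;
\item if $\alpha>\alpha_c(\gamma)$, then $\Phi_n(\alpha)\to u_+(\alpha)$ in probability.
\end{enumerate}
\end{theorem}

Thus the random graph formula fails on $(\alpha_c(\gamma),\ar)$ and holds outside $[\alpha_c(\gamma),\ar]$. At each continuity point $\alpha$ of $\Gamma$, so for all but countably many $\alpha\in(\am,\ar)$, it ceases to hold at the size $N=\exp((\Gamma(\alpha)+o(1))L^d)$.

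The next theorem describes small $\gamma$. Let $\kappa=\frac12\int z_1^2J(z)\,dz$ and $\mu=\frac12g_{\ar}''(\sr)>0$. For $1\le k\le5$ let
$$M_k=\frac16\inf_{z\ne0}\frac{\|z\|_{H^1(\RR^k)}^6}{\|z\|_{L^3(\RR^k)}^6},\qquad\text{and let } M_0=\frac16 .$$
This is the height of the mountain pass of $\int_{\RR^k}\frac12|\nabla z|^2+\frac12z^2-\frac13z^3$. In particular $M_1=6/5$.

\begin{theorem}\label{thm-small}
Assume Condition \ref{cond}.
\begin{enumerate}
\item If $2\le d\le7$, then as $\alpha\uparrow\ar$,
$$\Gamma(\alpha)\sim\frac{4\pi M_{d-2}\,\kappa^{d/2}}{\mu^2\sr(1-\sr)}\Big(4\mu\,(1-\psi(\sr))(\ar-\alpha)\Big)^{(8-d)/4}.$$
In particular, for $d=2$ and $\gamma\downarrow0$,
$$\ar-\alpha_c(\gamma)\sim\frac1{1-\psi(\sr)}\left(\frac{3\sr(1-\sr)\sqrt\mu}{16\pi\kappa}\,\gamma\right)^{2/3}.$$
\item If $d\ge8$, then $\inf\Gamma>0$, so $\alpha_c(\gamma)=\ar$ for all small $\gamma$.
\end{enumerate}
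\end{theorem}

For large $\gamma$ we need two more constants. Suppose that $\am>0$, and evaluate $g$ and $u_\pm$ at $\am$. Let $V(w)=\int_{u_-}^w(g^{-1}(t)-t)\,dt$, which vanishes at $u_\pm$ and is positive in between. The \emph{surface tension} is
\begin{equation}\label{eq-sigma}
\sigma=\inf_\varphi\int_\RR\Big[V(\varphi(r))+\frac14\int J(z)\big(\varphi(r+z_1)-\varphi(r)\big)^2dz\Big]dr ,
\end{equation}
over nonincreasing $\varphi$ equal to $u_+$ near $-\infty$ and to $u_-$ near $+\infty$. It is positive, since a slow transition pays in the first term and a fast one in the second. With $U$ uniform on $[0,1]$, let
\begin{equation}\label{eq-xi}
\xi(t)=\big|\{s\in[u_-,u_+]:t\le g(s)\}\big|,\qquad v={\rm Var}\,\xi(U)>0 .
\end{equation}

\begin{theorem}\label{thm-large}
Assume Condition \ref{cond}.
\begin{enumerate}
\item If $P(0)>0$, then $\gamma_0=\sup\Gamma$ is finite, and $\alpha_c(\gamma)=0$ for all $\gamma\ge\gamma_0$.
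\item If $\am>0$, then as $\alpha\downarrow\am$,
\begin{equation}\label{eq-large}
\Gamma(\alpha)\sim\begin{cases}\dfrac{\pi\sigma^2}{v}\log\dfrac1{P(\alpha)},&d=2,\\[3mm]
\dfrac{\omega_d(d-1)^{d-1}\sigma^d}{(d-2)\,v\,P(\alpha)^{d-2}},&d\ge3.\end{cases}
\end{equation}
Hence, as $\gamma\to\infty$, the difference $\alpha_c(\gamma)-\am$ is $\exp(-(1+o(1))v\gamma/(\pi\sigma^2))$ for $d=2$, and is asymptotic to a constant times $\gamma^{-1/(d-2)}$ for $d\ge3$.
\end{enumerate}
\end{theorem}

The limits in $\gamma$ are taken after the limit in $n$. Theorem \ref{thm-large} does not cover the borderline case $\am=0=P(0)$.

\subsection{Examples}
Let $p_k=\PP(D=k)$ be log-concave, as for the Poisson law and the discrete Gaussian law used in \cite{Ami,Coh}, and assume part 2 of Condition \ref{cond}. Then part 3 holds as soon as $A'$ takes a negative value, that is, as soon as the random graph response has a jump. Indeed,
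$$\psi''(s)=s^{\Omega-2}\sum_{k\ge\Omega}\binom{k-1}{\Omega-1}\big[k(k-1)p_k-(k+1)kp_{k+1}\big](1-s)^{k-\Omega}.$$
The brackets change sign at most once, so $\psi''$ has at most one zero in $(0,1)$. It remains to note that $(1-\psi)^2A'$ is positive at $0$ and at $1$, and has derivative $-(1-s)\psi''$.

The model of \cite{TE} has independent edges, which corresponds to a Poisson law for $D$. (Their neurons have random positions, while ours lie on a lattice.) Their growth argument takes $\EE D\ge2\Omega$. For such a Poisson law,
$$P(0)\ge\int_0^1(\psi(s)-s)\,ds\ge\frac12-\EE\frac{\Omega}{D+1}>0 .$$
So in the plane the exponent $1/2$ becomes $2/3$, and the decay like $1/\gamma$ becomes exact vanishing at a finite $\gamma$. The proofs show why. Near $\ar$ the cheap nuclei are much wider than $L$. For small $\alpha$ they come from atypical wiring, which amplifies an arbitrarily weak stimulus at bounded cost.

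\subsection{Organization of the paper}
Section \ref{sec-prel} replaces the random graph by independent thresholds and sets up the deterministic tools. Theorems \ref{thm-main}, \ref{thm-small} and \ref{thm-large} are proved in Sections \ref{sec-main}, \ref{sec-small} and \ref{sec-large}, which can be read independently of one another.

\section{Preliminaries}\label{sec-prel}
From now on we divide all lengths by $L$. Fix $\Lambda\ge1$ such that $J*u$ is $\Lambda$-Lipschitz whenever $0\le u\le1$. We extend $g_\alpha$, and all distribution functions, by constants outside $[0,1]$. Note that $\psi\in C^2[0,1]$, that $\psi'>0$ on $(0,1)$, and that
\begin{equation}\label{eq-gap}
g_\alpha-g_\beta\ge(\alpha-\beta)\,\PP(D<\Omega)>0\qquad(\beta<\alpha).
\end{equation}

\subsection{Standard inequalities}
Consider $M$ independent uniform variables on $[0,1]$. Their empirical distribution function deviates from the identity by more than $\delta$ with probability at most $2e^{-2M\delta^2}$ \cite{Mas}. If $[0,1]$ is cut into $j$ equal bins, the vector of their frequencies is called their type. A possible type of relative entropy $h$ has probability between $(M+1)^{-j}e^{-Mh}$ and $e^{-Mh}$ \cite[Section 2.1]{DZ}.

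We use Pinsker's inequality $\sup_t(F_x(t)-t)^2\le H_x/2$, and the entropy inequality $H_x\ge\int\phi\,dF_x-\log\EE e^{\phi(U)}$ for bounded $\phi$.

We also use the rearrangement inequality of Brascamp, Lieb and Luttinger \cite{BLL}. Consider an integral, over finitely many $x_i\in\RR^d$, of a product of nonnegative functions of the $x_i$ and of the differences $x_i-x_j$. It does not decrease when every function is replaced by its symmetric decreasing rearrangement.

\subsection{Independent thresholds}
Let $J_L=J/\sum_yJ(y)$, where the sum is over neurons and equals $(1+o(1))L^d$. Attach independent uniform variables $U_y$ to the neurons. For $x$ in the continuous torus, define
$$\cT_\alpha s(x)=\sum_yJ_L(x-y)\,\ind\{U_y\le g_\alpha(s(y))\},\qquad S=\lim_{t\to\infty}\cT_\alpha^t0 .$$
Then $S=\cT_\alpha S$, and $S\le s$ for every $s\ge0$ with $\cT_\alpha s\le s$. The next lemma is an instance of the general threshold representation of cascades \cite{KKT}.

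\begin{lemma}\label{lem-thr}
The final fired set has the law of $X=\{x:U_x\le g_\alpha(S(x))\}$. In particular, $\Phi_n(\alpha)$ has the law of $N^{-1}\sum_xS(x)$.
\end{lemma}
\begin{proof}
Let $\mathcal E_x(Y)$ be the event that $x$ is initially fired or has at least $\Omega$ inputs in the set $Y$. It increases with $Y$ and has probability $g_\alpha(\sum_{y\in Y}J_L(x-y))$. Let $\emptyset=Y_{-1}\subset Y_0\subset\dots\subset Y_t$. The process passes through $Y_0,\dots,Y_t$ exactly when, for all $x$ and $i\le t$, the event $\mathcal E_x(Y_{i-1})$ occurs if and only if $x\in Y_i$. These conditions are independent for different $x$, and for each $x$ they concern nested events. So their probability depends only on the numbers $\PP(\mathcal E_x(Y))$. It is therefore unchanged if $\mathcal E_x(Y)$ is replaced by $\{U_x\le\PP(\mathcal E_x(Y))\}$.
\end{proof}

Let $1/\delta$ be an integer. Partition the torus into half-open boxes with lattice corners and sides in $[\delta/2,\delta]$, called \emph{cells}. A cell $Q$ contains $L^d|Q|$ neurons. Let $\hat F_Q$ be the empirical distribution function of their variables $U_y$. Call $Q$ \emph{bad} if $\sup_{t\in[0,1]}|\hat F_Q(t)-t|>\delta$. Cells are bad independently, with probability at most $2e^{-cL^d}$, where $c=c(\delta)$. A union bound gives the following.
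\begin{itemize}
\item[(B)] For every $\gamma'<\infty$ there is $k=k(\gamma',\delta)$ with this property. Given a region of volume at most $e^{\gamma'L^d}$ and any fixed $R$, w.h.p.\ no ball of radius $R$ centered in the region meets more than $k$ bad cells.
\end{itemize}
For a family $(F_y)$ of distribution functions, let $\bar F_Q$ denote its average over $Q$.

\begin{lemma}\label{lem-comp}
Let $0<\beta<\alpha<1$. Take $\eps$ small enough, then $\delta$ small enough, then $n$ large enough. The following hold for every $F$, every $\Lambda$-Lipschitz $s$ and every $x$.
\begin{enumerate}
\item If $\hat F_Q\le\bar F_Q(\cdot+\delta)+\delta$ for all cells meeting $B(x,1)$, then $\cT_\beta(s+\eps)(x)\le T_{F,\alpha}s(x)+\eps/2$.
\item If $\bar F_Q\le\hat F_Q(\cdot+\delta)+\delta$ for all these cells, then $\cT_\alpha(s-\eps)(x)\ge T_{F,\beta}s(x)-\eps/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
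By \eqref{eq-gap} we have $\sup_Qg_\beta(s+\eps)+\delta\le\inf_Qg_\alpha(s)$. In case 1, the fraction of neurons of $Q$ counted by $\cT_\beta(s+\eps)$ is therefore at most $\delta$ plus the average of $F_y(g_\alpha(s(y)))$ over $Q$. Since $J$ varies by $O(\delta)$ on a cell, summing over cells gives the claim with an error $C\delta+o(1)$. Case 2 is symmetric.
\end{proof}

Apply the lemma $t$ times with $F_y={\rm id}$. If $\beta<\alpha<\beta'$ and no bad cell meets $B(x,t+1)$, we obtain $g_\beta^t(0)-\eps\le S(x)\le g_{\beta'}^t(1)+\eps$. Now $u_-$ is left continuous and $u_+$ is right continuous. So for every $\eps>0$, uniformly in $x$,
\begin{equation}\label{eq-apriori}
\PP\big(u_-(\alpha)-\eps\le S(x)\le u_+(\alpha)+\eps\big)\to1 .
\end{equation}

\subsection{Energy and droplets}
Let $G_x:[0,1]\to[0,1]$ be continuous and nondecreasing. Put $q_x(t)=\min\{s:G_x(s)\ge t\}$, with value $1$ if there is no such $s$. For $w:\RR^d\to[0,1]$ equal to a constant $l$ outside a bounded set, define
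\begin{align*}
E(w)&=\int\!\!\int_l^{w(x)}(q_x(t)-t)\,dt\,dx+I(w),\\
I(w)&=\frac14\iint J(x-y)(w(x)-w(y))^2\,dx\,dy .
\end{align*}

\begin{lemma}\label{lem-energy}
Let $w,w'$ be two such functions. Suppose that $w'-w$ has constant sign, and that $w'(x)$ lies between $w(x)$ and $G_x(J*w(x))$ for all $x$. Then $E(w')\le E(w)$.
\end{lemma}
\begin{proof}
Expanding the square gives
$$E(w')-E(w)=\int\!\!\int_{w(x)}^{w'(x)}\big(q_x(t)-J*w(x)\big)\,dt\,dx-\frac12\langle w'-w,J*(w'-w)\rangle ,$$
and both terms are nonpositive.
\end{proof}

Suppose now that $G_x=f$ for all $x$, where $f$ is strictly increasing and has three fixed points $u_-(f)<u_*(f)<u_+(f)$. We take $l=u_-(f)$ and write $E_f(w)=\int V_f(w)+I(w)$, where $V_f(w)=\int_l^w(f^{-1}(t)-t)\,dt$. Then $V_f(u_+(f))=-P_f$, where $P_f=\int_{u_-(f)}^{u_+(f)}(f(s)-s)\,ds$.

A \emph{profile} is a function $w:\RR^d\to[u_-(f),u_+(f)]$ equal to $u_-(f)$ outside a bounded set. Its \emph{descent} is the sequence of profiles $w_0=w$, $w_{t+1}=\min(w_t,f(J*w_t))$, interpolated linearly in $t$. By Lemma \ref{lem-energy}, the energy along the descent never exceeds $E_f(w)$. The limit $w_\infty$ satisfies $w_\infty\le f(J*w_\infty)$ and $E_f(w_\infty)\le E_f(w)$. If $w$ is radial and nonincreasing, so is $w_\infty$.

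The next lemma is a form of the classical sliding method.

\begin{lemma}\label{lem-slide}
Let $f$ be Lipschitz. Let $w$ be a profile equal to $u_-(f)$ outside $B_R$, with $w\le f(J*w)$. Suppose that $u:\RR^d\to[0,1]$ satisfies $u\ge w$ and $u\ge f(J*u)+c$ on $B_{R'}$, where $c>0$ and $R'\le\infty$. Then $u\ge w(\cdot-z)$ on $B_{R'}$ for all $|z|<R'-R-1$.
\end{lemma}
\begin{proof}
Suppose that the conclusion holds for $z$. Let $z'$ be in the allowed range, with $\Lambda\,{\rm Lip}(f)\,|z'-z|\le c$. For $x\in B(z',R)$,
$$u(x)\ge f(J*w(x-z))+c\ge f(J*w(x-z'))\ge w(x-z').$$
Elsewhere in $B_{R'}$ we have $u\ge u_-(f)=w(\cdot-z')$. Start from $z=0$ and repeat.
\end{proof}

\begin{lemma}\label{lem-grow}
Let $\alpha\in(\am,\ar)$, and let $u:\RR^d\to[0,1]$ satisfy $u\ge g_\alpha(J*u)$. Then $u\ge u_+(\alpha)$ everywhere in each of the following cases, for suitable radii $R(\beta)$ and $R(\alpha,b)$.
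\begin{enumerate}
\item $0\le\beta<\alpha$, $P(\beta)>0$, and $u\ge u_+(\beta)$ on a ball of radius $R(\beta)$.
\item $b>u_*(\alpha)$, and $u\ge b$ on a ball of radius $R(\alpha,b)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\inf u\ge g_\alpha(\inf u)$, we have $u\ge u_-(\alpha)$, and it suffices to show that $\inf u>u_*(\alpha)$. In case 1 take $f=g_\beta$. The profile equal to $u_+(\beta)$ on $B_R$ and to $u_-(\beta)$ elsewhere has energy at most $-P(\beta)\omega_dR^d+CR^{d-1}$, which is negative for large $R$. The limit $w$ of its descent also has negative energy. As $V_f\ge0$ on $[u_-(\beta),u_*(\beta)]$, this forces $\sup w>u_*(\beta)>u_*(\alpha)$. Lemma \ref{lem-slide} and \eqref{eq-gap} give $u\ge\sup w$.

In case 2, fix $\beta\in(\am,\alpha)$ and $t$ with $g_\alpha^t(b)\ge u_+(\beta)$. Then $R(\alpha,b)=R(\beta)+t$ works.
\end{proof}

\subsection{First bounds on the cost}
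For a medium $F$, the function $u_{F,\alpha}(x)=F_x(g_\alpha(s_{F,\alpha}(x)))$ satisfies $s_{F,\alpha}=J*u_{F,\alpha}$ and $u_{F,\alpha}\ge g_\alpha(J*u_{F,\alpha})$. So both functions are at least $u_-(\alpha)$, and $F$ ignites as soon as $\inf u_{F,\alpha}>u_*(\alpha)$. We put
\begin{equation}\label{eq-K}
m=1-g_\alpha'(u_-(\alpha))\in(0,1),\qquad K_m=\sum_{j\ge1}(1-m)^{j-1}J^{*j}.
\end{equation}

\begin{lemma}\label{lem-basic}
The function $\Gamma$ is finite, positive and strictly decreasing. If $P(0)>0$ then $\sup\Gamma<\infty$. If $d\ge8$ then $\inf\Gamma>0$.
\end{lemma}
\begin{proof}
Take $\beta<\alpha$ with $P(\beta)>0$. Let $F_x(t)=\min(1,C_1t^{1/\Omega})$ on $B=B_{R(\beta)}$, and $F_x={\rm id}$ elsewhere. This medium has finite cost. Let $\iota=\inf_Bu_{F,\alpha}\ge\alpha$. We have $g_\alpha(s)\ge\PP(D\ge\Omega)s^\Omega$, and $J*\ind_B$ is bounded below on $B$. So $\iota\ge\min(1,2\iota)$ if $C_1$ is large, independently of $\alpha$. Hence $\iota=1$, and $F$ ignites by Lemma \ref{lem-grow}. If $P(0)>0$, the medium built with $\beta=0$ works for all $\alpha$.

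For the lower bound let $F$ be any medium, $h(x)=\sup_t(F_x(t)-t)$, and $\phi_t=(s_t-u_-)_+$. Taylor's formula with $\mu'=\|\psi''\|_\infty/2$ gives $\phi_{t+1}\le J*((1-m)\phi_t+\mu'\phi_t^2+h)$. Replacing the linear term by the larger $(1-m)\phi_{t+1}$ and iterating, we obtain
\begin{equation}\label{eq-res}
\phi_{t+1}\le K_m*(\mu'\phi_t^2+h).
\end{equation}
Let $\nu$ be the norm of convolution by $K_m$ from $L^2$ to $L^4$. By Young's inequality $\nu\le\|J\|_{4/3}/m$. If $\|h\|_2\le1/(4\mu'\nu^2)$, induction gives $\|\phi_t\|_4\le1/(2\mu'\nu)$ for all $t$, so $F$ does not ignite. Pinsker's inequality now yields $\Gamma(\alpha)\ge c\nu^{-4}$. For $d\ge8$, the usual Green function estimate gives $K_m(x)\le C(1+|x|)^{2-d}\le C|x|^{-3d/4}$. The Hardy--Littlewood--Sobolev inequality then bounds $\nu$ uniformly in $m$.

Finally let $1-\alpha'=(1-\eta)(1-\alpha)$, so that $g_{\alpha'}=\eta+(1-\eta)g_\alpha$. Suppose that $F$ ignites at $\alpha$. Define $\tilde F_x(t)=t$ for $t\le\eta$, and $\tilde F_x(\eta+(1-\eta)t)=\eta+(1-\eta)F_x(t)$. Then $\tilde F_x\circ g_{\alpha'}\ge F_x\circ g_\alpha$, so $u_{\tilde F,\alpha'}\ge u_+(\alpha)>u_*(\alpha')$. Also $H(\tilde F)=(1-\eta)H(F)$. Hence $\Gamma(\alpha')\le(1-\eta)\Gamma(\alpha)$.
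\end{proof}

The generalized inverse of a strictly monotone function is continuous. So Lemma \ref{lem-basic} gives the assertions on $\Gamma$ and $\alpha_c$ in Theorem \ref{thm-main}. It also gives part 2 of Theorem \ref{thm-small} and part 1 of Theorem \ref{thm-large}.

\section{Proof of Theorem \ref{thm-main}}\label{sec-main}
\subsection{The case $\alpha<\am$}
Here the network may be large enough to contain every local configuration, so we use a global energy argument in the manner of \cite{LP}. Write $g=g_\alpha$ and $W(s)=\int_0^s(t-g(t))\,dt$. Since $\alpha<\am$, the only minimizer of $W$ on $[0,1]$ is $u_-$. Let $\theta_x=\min\{s\in[0,1]:g(s)\ge U_x\}$, with $\theta_x=2$ if there is no such $s$. For a set $Y$ of neurons let
$$\cH(Y)=\sum_{x\in Y}\theta_x-\frac12\sum_{x,y\in Y}J_L(x-y).$$
If $Y\subset X$, add the neurons of $X\setminus Y$ to $Y$ in the order in which they fire. No step increases $\cH$, so $\cH(X)\le\cH(Y)$. Take $Y=X\cap Y_0$, where $Y_0=\{x:\theta_x\le u_-\}$. By \eqref{eq-apriori}, $\EE|Y_0\setminus X|=o(N)$. One neuron changes $\cH$ by at most $3$, so
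$$\EE\cH(X)\le\EE\cH(Y_0)+o(N)=NW(u_-)+o(N).$$

Let $\rho(x)$ be the fraction of neurons in the cell of $x$ that belong to $X$. Then
$$\sum_{x,y\in X}J_L(x-y)\le\sum_{x,y}J_L(x-y)\rho(x)\rho(y)+C\delta N\le\sum_x\rho(x)^2+C\delta N .$$
Moreover $\theta_x\ind_X(x)\ge\rho(x)\ind_X(x)-(\rho(x)-\theta_x)_+$. Over a cell that is not bad, the average of the right side is at least $\rho^2-\int_0^\rho g-\delta$. Combining these bounds,
$$N^{-1}\,\EE\sum_x\big(W(\rho(x))-W(u_-)\big)\le C\delta+o(1).$$
For each $\eps>0$ we have $|\rho-u_-|\le\eps+C_\eps(W(\rho)-W(u_-))$ on $[0,1]$. Since $\Phi_n$ is the average of $\rho$, letting $\delta\to0$ and then $\eps\to0$ proves that $\EE|\Phi_n-u_-|\to0$.

\subsection{The case $\am\le\alpha<\alpha_c(\gamma)$}
We must rule out cooperation between distant defects. The next lemma shows that a defect which does not ignite has a bounded range of influence, whatever its size or shape. The infimum over balls of slowly varying radius is a device of Caffarelli \cite{Caf}.

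\begin{lemma}\label{lem-heal}
Let $\am<\alpha_1<\alpha_2<\ar$ and $\eps>0$. There is $R$ with the following property. Suppose that $F$ does not ignite at $\alpha_2$, and that $F_x={\rm id}$ outside a compact set $Z$. Then $s_{F,\alpha_1}(x)\le u_-(\alpha_1)+\eps/2$ whenever ${\rm dist}(x,Z)\ge R$.
\end{lemma}
\begin{proof}
Let $s=s_{F,\alpha_2}$, and fix $b\in(u_*(\alpha_2),u_*(\alpha_1))$. By Lemma \ref{lem-grow}, every ball of radius $R_0=R(\alpha_2,b)$ contains a point where $s<b$. By \eqref{eq-gap} there is $\eta>0$ with $g_{\alpha_1}(\cdot+\Lambda\eta)\le g_{\alpha_2}$. Put
$$r(x)=\eta\,({\rm dist}(x,Z)-1)_+,\qquad\tilde s(x)=\min_{|e|\le r(x)}s(x+e).$$
We claim that $T_{F,\alpha_1}\tilde s\le\tilde s$. Where $r(x)=0$, this follows from $\tilde s\le s$. Otherwise let $e$ attain the minimum at $x$, and let $|y-x|\le1$. Then $y\notin Z$ and $r(y)\ge|e|-\eta$, so $\tilde s(y)\le s(y+e)+\Lambda\eta$. Therefore
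$$F_y\big(g_{\alpha_1}(\tilde s(y))\big)\le g_{\alpha_2}(s(y+e))\le F_{y+e}\big(g_{\alpha_2}(s(y+e))\big).$$
Integrating against $J(x-y)$ gives $T_{F,\alpha_1}\tilde s(x)\le s(x+e)=\tilde s(x)$, as claimed.

It follows that $s_{F,\alpha_1}\le\tilde s<b$ at distance at least $1+R_0/\eta$ from $Z$. At distance at least $t+1+R_0/\eta$ we then have $s_{F,\alpha_1}\le g_{\alpha_1}^t(b)$, and this tends to $u_-(\alpha_1)$.
\end{proof}

In the present case $\gamma<\infty$. Choose $\alpha<\alpha_1<\alpha_2<\alpha_c(\gamma)$. Since $\Gamma$ is strictly decreasing, there is $\gamma'$ with $\gamma<\gamma'<\Gamma(\alpha_2)$. Take $\eps,\delta$ from Lemma \ref{lem-comp} for the pair $\alpha<\alpha_1$, and $R$ from Lemma \ref{lem-heal}. Join two bad cells if their distance is at most $2R+5$, and let $Z_1,Z_2,\dots$ be the unions of the cells in each cluster. By (B), w.h.p.\ every cluster has at most $k$ cells. It then has bounded diameter, and we may regard it as a subset of $\RR^d$.

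On a bad cell $Q$, interpolate $\hat F_Q$ linearly between the multiples of $\delta$, and let $F_x$ be the maximum of this function and the identity. On other cells let $F_x={\rm id}$. By Jensen's inequality, each excursion below the diagonal contributes a nonnegative amount to the entropy. So $H_x$ is at most the relative entropy of the type of $Q$.

Let $F^i$ be the medium equal to $F$ on $Z_i$ and to the identity elsewhere. There are $O(N)$ possible clusters with at most $k$ cells. For each of them, the types produce a cost of at least $\gamma'$ with probability at most $L^Ce^{-\gamma'L^d}$. Hence w.h.p.\ no $F^i$ ignites at $\alpha_2$.

On this event let $l=u_-(\alpha_1)$ and $s^i=s_{F^i,\alpha_1}\ge l$. Define $s=\max(l,s^i-\eps/2)$ within distance $R+2$ of $Z_i$, and $s=l$ elsewhere. By Lemma \ref{lem-heal}, $s=l$ at distance at least $R$ from all bad cells, and so $s$ is $\Lambda$-Lipschitz. Within distance $R+1$ of $Z_i$ we have $T_{F,\alpha_1}s\le s^i\le s+\eps/2$. Elsewhere $T_{F,\alpha_1}s=l$. Lemma \ref{lem-comp} gives $\cT_\alpha(s+\eps)\le s+\eps$, and thus $S\le s+\eps$.

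The expected fraction of neurons within distance $R$ of a bad cell tends to $0$. So w.h.p.\ $\Phi_n\le u_-(\alpha_1)+2\eps$. Let $\eps\to0$ and $\alpha_1\downarrow\alpha$. The matching lower bound follows from \eqref{eq-apriori}.

\subsection{The case $\alpha>\alpha_c(\gamma)$}
If $\alpha>\ar$, then $u_-=u_+$ and \eqref{eq-apriori} suffices. Otherwise take $\beta\in(\alpha_c(\gamma),\alpha)$ and $b\in(u_*(\beta),u_+(\beta))$, and take $\eps,\delta$ from Lemma \ref{lem-comp}. We will prove that $S(0)\ge b-\eps$ w.h.p. This is enough: $\EE\Phi_n=\EE S(0)$, the number $b-\eps$ can be made arbitrarily close to $u_+(\alpha)$, and \eqref{eq-apriori} gives the upper bound.

Choose a medium $F$ that ignites at $\beta$, and $\gamma'$ with $H(F)<\gamma'<\gamma$. We work in a cube $\mathcal C$ about the origin of volume $e^{(\gamma'+o(1))L^d}$, which fits in the torus.

\emph{Local growth.} Let $R_0=R(\beta,b)$. Call $z\in\ZZ^d\cap\mathcal C$ \emph{lit} if $S\ge b-\eps$ on $B(z,R_0+1)$. Let $\phi_0$ be a $1$-Lipschitz function with $b\ind_{B_{R_0}}\le\phi_0\le b\ind_{B_{R_0+1}}$, and let $\phi_{t+1}=\max(\phi_0,J*g_\beta(\phi_t))$. These functions are $\Lambda$-Lipschitz and increase to a limit $\phi_\infty$. Lemma \ref{lem-grow}, applied to $g_\beta(\phi_\infty)$, gives $\phi_\infty\ge u_+(\beta)$. So $\phi_\tau\ge b$ on $B_{R_0+2}$ for some $\tau$.

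Call $z$ \emph{open} if no bad cell meets $B(z,R_0+\tau+3)$. If $z$ is lit, then $S\ge\phi_0(\cdot-z)-\eps$. If it is also open, $\tau$ applications of Lemma \ref{lem-comp} give $S\ge b-\eps$ on $B(z,R_0+2)$. So all nearest neighbors of a lit open point are lit.

\emph{Global growth.} By (B) there is a constant $k'$ such that, for any fixed radius, w.h.p.\ every ball of that radius contains at most $k'$ points that are not open. We may assume that $\ZZ^d\cap\mathcal C$ is tiled by cubic blocks with $k'+1$ points per side. Suppose that a block contains a full lit row in direction $i$, and let $j\ne i$. Through each point of this row draw the segment in direction $j$ that crosses the block and its neighbors in that direction. One of these $k'+1$ disjoint segments is entirely open, hence lit. Repeating with $i$ and $j$ exchanged, we see that every neighboring block contains a lit row. So if one block contains a lit row, all blocks do. W.h.p.\ the block of the origin is entirely open, and then the origin is lit.

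\emph{Nucleation.} It remains to light one block. Let $R_1$ exceed the diameter of a block by $R_0+1$, and choose $t$ with $T_{F,\beta}^t0\ge b$ on $B_{R_1}$. Let $\mathcal N_z$ be the event that the hypothesis of part 2 of Lemma \ref{lem-comp}, for $F$ translated to $z$, holds on all cells meeting $B(z,R_1+t+1)$. On $\mathcal N_z$ the block of $z$ is lit, by $t$ applications of that lemma.

The event $\mathcal N_z$ occurs if each of these boundedly many cells has the type obtained by rounding the values $\bar F_Q(j\delta)$. By Jensen's inequality, that type has relative entropy at most $|Q|^{-1}\int_QH_{x-z}\,dx+o(1)$. Hence $\PP(\mathcal N_z)\ge e^{-(H(F)+o(1))L^d}$, uniformly in $z$. We can choose $e^{(\gamma'+o(1))L^d}$ points $z$ in $\mathcal C$ for which these events are independent. Since $H(F)<\gamma'$, w.h.p.\ one of them occurs. \qed

\section{Proof of Theorem \ref{thm-small}}\label{sec-small}
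Let $2\le d\le7$. After rescaling, the ignition problem becomes the equation $(1-\Delta)z=z^2+h$. We first find the least $L^2$ norm of a source $h$ that forces its iteration to diverge. Let $\cK$ be the kernel of $(1-\Delta)^{-1}$. It belongs to $L^q$ for $1\le q<d/(d-2)$, and in particular to $L^{4/3}$. Write $M=M_{d-2}$.

\begin{lemma}\label{lem-pde}
For nonnegative $h\in L^2(\RR^d)$, let $z_0=0$ and $z_{t+1}=\cK*(z_t^2+h)$.
\begin{enumerate}
\item If $\theta<1$ and $\|h\|_2^2\le8\pi M\theta$, then $\sup_t\|z_t\|_4\le C(\theta)$.
\item If $\theta>1$, there is a bounded, compactly supported $h$ with $\|h\|_2^2\le8\pi M\theta$ for which $z_t\to\infty$ locally uniformly.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Part 1.} Expanding the recursion writes $\|z_t\|_4^4$ as a finite sum of integrals of products of factors $\cK(x_i-x_j)$ and $h(x_i)$. By rearrangement we may assume that $h$ is radial and nonincreasing. Since $z_t\in L^4$ depends continuously on $h\in L^2$, we may also assume that $h$ is smooth with compact support.

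Interpolate $z_t$ linearly in $t$. Every function $z$ on this path is smooth, radial, nonincreasing and exponentially decaying. Since the sequence increases, it satisfies
\begin{equation}\label{eq-sub}
-z''-\frac{d-1}rz'+z-z^2\le h .
\end{equation}
Multiply by $-z'r^{d-2}\ge0$, integrate by parts, and use $h|z'|r^{d-2}\le z'^2r^{d-3}+\frac14h^2r^{d-1}$. For $d\ge3$ this gives
$$(d-2)\int_0^\infty\Big(\frac{z'^2}2+\frac{z^2}2-\frac{z^3}3\Big)r^{d-3}dr\le\frac14\int_0^\infty h^2r^{d-1}dr .$$
For $d=2$ the left side is replaced by the boundary term $z(0)^2/2-z(0)^3/3$. Now regard $z$ as a radial function on $\RR^{d-2}$, where $\RR^0$ is a point of mass one. The areas of the unit spheres satisfy $(d-2)|\mathbb S^{d-1}|=2\pi|\mathbb S^{d-3}|$, so in all cases
\begin{equation}\label{eq-red}
\int_{\RR^{d-2}}\Big(\frac{|\nabla z|^2}2+\frac{z^2}2-\frac{z^3}3\Big)\le\frac1{8\pi}\int_{\RR^d}h^2 .
\end{equation}

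Let $y=\|z\|_{H^1(\RR^{d-2})}$ and $y_*=\sqrt{6M}$. The left side of \eqref{eq-red} is at least $y^2/2-y^3/(3y_*)$, which equals $M$ at $y=y_*$. The right side is at most $\theta M$. Since $y$ starts at $0$ and is continuous along the path, $y\le(1-c)y_*$ throughout, with $c=c(\theta)\in(0,1/2)$.

For $d=2$ this says that $z\le1-c$. For $d\ge3$, monotonicity gives $z\le1-c$ outside a ball $B_R$ of fixed radius. Inside this ball, the Cauchy--Schwarz inequality gives $z(r)^2\le C+C\int_r^Rt^{3-d}dt$. As $d\le7$, it follows that $\int_{B_R}z^4\le C$, the integral being in $\RR^d$. In both cases
$$z\le\cK*\big((1-c)z+z^2\ind_{B_R}+h\big),$$
with $R=0$ if $d=2$. Since $\|\cK\|_1=1$, this bounds $\|z\|_2$, and then $\|z\|_4$.

\emph{Part 2.} We use a positive decreasing solution $Y$ of the radial equation in dimension $d-2$. In the variable $\tau=r^2/4$ this equation is
\begin{equation}\label{eq-Y}
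\tau Y_{\tau\tau}+(d/2-1)Y_\tau=Y-Y^2 .
\end{equation}
For $d\ge3$, let $Y$ be the ground state, that is, the suitably normalized radial minimizer in the definition of $M_{d-2}$ \cite{BL}. For $d=2$, the functions $e^{-\tau}\le(1+\tau/2)^{-1}$ are a lower and an upper solution of \eqref{eq-Y}. Solving between them on $[1/j,j]$ and passing to a limit gives a solution $Y$ with $Y(0)=1$ and $Y(\infty)=0$. It is convex, hence decreasing, and $Y_{\tau\tau}=Y(1-Y)/\tau$ extends continuously to $0$. In all cases the left side of \eqref{eq-red} equals $M$ for $z=Y$.

Put $h_*=-Y_\tau=-2Y'(r)/r\ge0$. On $\RR^d$ the radial Laplacian is $\tau\partial_\tau^2+(d/2)\partial_\tau$. So \eqref{eq-Y} and its derivative read
$$(1-\Delta)Y=Y^2+h_*,\qquad(1-\Delta)h_*=2Yh_* .$$
By comparison, $Y$ and $h_*$ are $O(e^{-ar})$ for every $a<1$. Both inequalities used to derive \eqref{eq-red} are equalities for the pair $(Y,h_*)$, so $\|h_*\|_2^2=8\pi M$. Testing the first equation against $h_*$ gives $\int Y^2h_*=\int h_*^2$.

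Take $h=\sqrt\theta\,h_*\ind_{B_R}$, with $R$ so large that $c_0=\int hh_*-\int h_*^2>0$. Since $z_t^2\ge2Yz_t-Y^2$,
$$\int2Yh_*z_{t+1}=\int(z_t^2+h)h_*\ge\int2Yh_*z_t+c_0 .$$
So these integrals diverge. For $x$ in a compact set we have $\cK(x-\cdot)\ge cYh_*$. Hence $z_{t+1}\ge(\cK*z_t)^2\to\infty$ uniformly there.
\end{proof}

We return to $\Gamma$ and let $\alpha\uparrow\ar$. Expanding $A$ at $\sr$ shows that $m^2\sim4\mu(1-\psi(\sr))(\ar-\alpha)$, with $m$ as in \eqref{eq-K}. Put $\ell=\sqrt{\kappa/m}$ and $v_1=\sr(1-\sr)$. We have to prove that
$$\Gamma(\alpha)\sim\Gamma_0:=8\pi M\,\frac{m^4\ell^d}{2v_1\mu^2}.$$
Let $\cK_m(x)=m\ell^dK_m(\ell x)$. If $jm\to t>0$, the local central limit theorem shows that $\ell^dJ^{*j}(\ell\,\cdot)$ tends to the kernel of $e^{t\Delta}$ in $L^1$ and in $L^\infty$. Its $L^q$ norm is always at most $C(jm)^{-d(1-1/q)/2}$. Dominated convergence gives
\begin{equation}\label{eq-Kconv}
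\|\cK_m-\cK\|_q\to0\qquad(1\le q<d/(d-2)).
\end{equation}
Fix a small $\eta>0$ and let $\mu_\pm=(1\pm\eta)\mu$. There is $\rho>0$ such that, for $\alpha$ near $\ar$ and $0\le\phi\le\rho$,
\begin{equation}\label{eq-taylor}
\mu_-\phi^2\le g_\alpha(u_-+\phi)-u_--(1-m)\phi\le\mu_+\phi^2,\qquad|g_\alpha(u_-+\phi)-\sr|\le\eta v_1 .
\end{equation}

\subsection{The lower bound}
Suppose that $H(F)\le\theta\Gamma_0$, where $\theta<1$ is fixed. The quantity $H_x$ dominates the relative entropy of the Bernoulli law of parameter $F_x(t)$ with respect to that of parameter $t$. So there is $c_\eta>0$ such that, for $|t-\sr|\le\eta v_1$,
$$F_x(t)-t\le h_1(x)+h_2(x),\qquad h_1=\sqrt{2(1+2\eta)v_1H_x},\quad h_2=\ind\{H_x>c_\eta\}.$$
Let $\phi_t=(s_t-u_-)_+$, and put $\zeta_t=\mu_+m^{-1}\phi_t(\ell\,\cdot)$ and $\tilde h_i=\mu_+m^{-2}h_i(\ell\,\cdot)$. As long as $\phi_t\le\rho$, the proof of \eqref{eq-res} gives
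\begin{equation}\label{eq-zeta}
\zeta_{t+1}\le\cK_m*(\zeta_t^2+\tilde h_1+\tilde h_2).
\end{equation}
Fix $\theta<\theta'<\theta''<1$. If $\eta$ is small, then $\|\tilde h_1\|_2^2\le8\pi M\theta'$. For $p<2$ we have $\|\tilde h_2\|_p^p\le Cm^{4-2p}\to0$. Taking $p$ close to $2$, Young's inequality and \eqref{eq-Kconv} give $\|\cK_m*\tilde h_2\|_4\to0$.

We show by induction that $\|\zeta_t\|_4\le C(\theta'')+1$ for all $t$, once $m$ is small. Assume this for $t$. Then $\|\phi_t\|_4^4\le Cm^4\ell^d\to0$, and $\phi_t$ is $\Lambda$-Lipschitz, so $\phi_t\le\rho$. The function
$$e=|\cK_m-\cK|*(\zeta_t^2+\tilde h_1)+\cK_m*\tilde h_2$$
satisfies $\|e\|_4=o(1)$, uniformly in $t$ and $F$. Let $y_i=(\zeta_i-e)_+$. For $i\le t$ we have $\zeta_i\le\zeta_t$ and $\zeta_i^2\le y_i^2+2\zeta_te$. So \eqref{eq-zeta} implies
$$y_{i+1}\le\cK*(y_i^2+\tilde h_1+2\zeta_te)\qquad(i\le t).$$
The source $\tilde h_1+2\zeta_te$ has squared $L^2$ norm at most $8\pi M\theta''$. By Lemma \ref{lem-pde}, $\|y_{t+1}\|_4\le C(\theta'')$, which completes the induction. Thus $F$ does not ignite, and $\liminf\Gamma/\Gamma_0\ge1$.

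\subsection{The upper bound}
Let $\theta>1$, and let $\tilde h$ be the source given by part 2 of Lemma \ref{lem-pde}. Put $h=m^2\mu_-^{-1}\tilde h(\cdot/\ell)$ and
$$F_x(t)=t+\frac{h(x)}{1-\eta}\min\Big(\frac t{\sr},\frac{1-t}{1-\sr}\Big).$$
For small $m$ this is a medium of cost at most $(1+O(\eta))\theta\Gamma_0$. It satisfies $F_x(t)\ge t+h(x)$ for $|t-\sr|\le\eta v_1$. It suffices to show that $F$ ignites.

Let $\phi=s_{F,\alpha}-u_-$, and now define $\phi_0=0$ and $\phi_{t+1}=K_m*(\mu_-\phi_t^2+h)$. For fixed $t$, \eqref{eq-Kconv} shows that $\mu_-m^{-1}\phi_t(\ell\,\cdot)\to z_t$ uniformly. In particular $\phi_t\le\rho$ for small $m$. If $\phi\ge\phi_t$ and $\phi_{t+1}\le\rho$, then \eqref{eq-taylor}, applied to $\min(\phi,\phi_{t+1})$, gives
$$\phi\ge\phi_{t+1}-(1-m)\,J*(\phi_{t+1}-\phi)_+ .$$
Taking the supremum of $(\phi_{t+1}-\phi)_+$ shows that $\phi\ge\phi_{t+1}$. Since $z_t\to\infty$, we conclude that for every constant $C_0$ and all small $m$, the function $u=u_{F,\alpha}$ is at least $u_-+C_0m$ on $B_\ell$.

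From here on the growth needs no help from the medium. Let $y(x)=1-|x|^2/\ell^2$ and $\chi=y_+^2$. For $a\ge0$ we have $(a+t)_+^2\ge a^2+2at+t_+^2$. Applying this to the increments of $y$ gives, on $B_\ell$,
$$J*\chi\ge\chi+\ell^{-2}\big(c\,\ind\{|x|\ge\ell/2\}-2y\big).$$
So there is a constant $y_0>0$ such that $J*\chi\ge(1+3m)\chi$ where $y\le y_0$, and $J*\chi\ge(1-Cm)\chi$ where $y\ge y_0$. In the first region use the linear term in \eqref{eq-taylor}, and in the second use the quadratic term as well. If $C_0$ is large, we obtain
$$g_\alpha(u_-+\lambda J*\chi)\ge u_-+(1+m)\lambda\chi\qquad(C_0m\le\lambda\le\rho).$$
Starting from $\lambda=C_0m$ and using $u\ge g_\alpha(J*u)$ repeatedly, we reach $u\ge u_-+\rho\chi$. Thus $u\ge b:=\sr+\rho/4$ on $B_{\ell/2}$. Fix $\beta\in(\am,\ar)$ with $u_*(\beta)<b$. For $\alpha$ close to $\ar$, Lemma \ref{lem-grow} at the parameter $\beta$ gives $u\ge u_+(\beta)>u_*(\alpha)$ everywhere. So $F$ ignites. \qed

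\section{Proof of Theorem \ref{thm-large}}\label{sec-large}
It remains to prove part 2, so let $\am>0$ and write $P=P(\alpha)$. A front of radius $r$ needs a pressure $(d-1)\sigma/r$ to advance, and an additional pressure $p$ costs about $p^2/(2v)$ per unit volume. We will prove that this determines $\Gamma$. Let $\Gamma_1$ denote the right side of \eqref{eq-large}. A direct computation shows that, for fixed $\sigma'>0$ and $P\to0$,
\begin{equation}\label{eq-int}
\frac1{2v}\int_{|x|>r_0}\Big(\frac{(d-1)\sigma'}{|x|}-P\Big)_+^2dx\sim\Big(\frac{\sigma'}\sigma\Big)^d\,\Gamma_1 ,
\end{equation}
provided that $1\le r_0=o(1/P)$ and, if $d=2$, that $\log r_0=o(\log(1/P))$.

Fix $u_*(\am)<b<b'<u_+(\am)$. In this section $\chi$ is a smooth nondecreasing function equal to $0$ on $[0,b]$ and to $1$ on $[b',1]$. Define the radius $r(w)$ of a profile by $\omega_dr(w)^d=\int\chi(w)$. An increasing $f$ that is close to $g_{\am}$ in $C^1[0,1]$ has three fixed points. For such $f$ put
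$$\tilde V_f=V_f+P_f\chi,\qquad\tilde E_f(w)=\int\tilde V_f(w)+I(w)=E_f(w)+P_f\,\omega_dr(w)^d .$$

\begin{lemma}\label{lem-iso}
Let $\eta>0$. The following hold for all $f$ sufficiently close to $g_{\am}$ in $C^1$ and all $r\ge r(\eta)$.
\begin{enumerate}
\item $\tilde V_f(t)\ge c\,{\rm dist}(t,\{u_-(f),u_+(f)\})^2$ on $[u_-(f),u_+(f)]$.
\item Every profile of radius $r$ has $\tilde E_f(w)\ge(1-\eta)\sigma d\omega_dr^{d-1}$.
\item There is a radial nonincreasing profile, equal to $u_-(f)$ outside $B_r$, with $r(w)\ge(1-\eta)r$ and $\tilde E_f(w)\le(1+\eta)\sigma d\omega_dr^{d-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Here $u_\pm,u_*$ refer to $\am$. Map $[u_-,u_+]$ affinely onto $[u_-(f),u_+(f)]$. After this change of variable, $\tilde V_f\to V$ in $C^2$ as $f\to g_{\am}$. Both functions vanish at $u_\pm$ together with their first derivatives, and $V''(u_\pm)>0$. So their ratio tends to $1$ uniformly. This gives part 1, and reduces the other parts to the functional $E=\int V(w)+I(w)$.

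Let $w(x)=\varphi(|x|)$ with $\varphi$ nonincreasing. For $t\ge r/2$ and $|z|\le1$ we have $0\le|te_1+z|-(t+z_1)\le C/r$. By monotonicity,
\begin{equation}\label{eq-flat}
\int_{r/2}^\infty\big|\varphi(|te_1+z|)-\varphi(t+z_1)\big|\,dt\le C/r .
\end{equation}
Part 3 follows by taking a near minimizer in \eqref{eq-sigma}, placing its transition just inside radius $r$, and using polar coordinates.

For part 2 it is enough to show that $E(w)\ge(\sigma-o(1))d\omega_dr^{d-1}$ when $|\{w>u_*\}|=\omega_dr^d$ and $r\to\infty$. Rearranging $w-u_-$ does not increase $E$, so let $w=\varphi(|x|)$ as above. We may assume that $E(w)\le\sigma d\omega_dr^{d-1}$. The function $V$ is monotone on each side of $u_*$. Comparing with the energy of the annuli of width $\sqrt r$ on each side of radius $r$, we get $V(\varphi(r\mp\sqrt r))\le C/\sqrt r$. Hence $\varphi(r\mp\sqrt r)\to u_\pm$.

Replace $\varphi$ by $u_+$ to the left of $[r-2\sqrt r,r+2\sqrt r]$ and by $u_-$ to its right. The result is admissible in \eqref{eq-sigma}, and the jumps introduced are $o(1)$. So the integrand of \eqref{eq-sigma} for $\varphi$ has integral at least $\sigma-o(1)$ over this interval. By \eqref{eq-flat}, $E(w)\ge d\omega_d(r-2\sqrt r)^{d-1}(\sigma-o(1))$.
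\end{proof}

In both subsections below we fix a small $\eta$, let $\alpha\downarrow\am$, and finally let $\eta\to0$.

\subsection{The lower bound}
Let $F$ ignite at $\alpha$. No symmetry of $F$ is assumed. We may suppose that $H(F)\le P^{2-d}\log^2(1/P)$. Write $g=g_\alpha$, $u_\pm=u_\pm(\alpha)$, $G_x=F_x\circ g$, and
$$h(x)=\sup_t(F_x(t)-t),\qquad p(x)=\int_{u_-}^{u_+}(G_x-g)\,ds\ge0 .$$
Let $q_x$ and $E$ be as in Lemma \ref{lem-energy}, with $l=u_-$. We claim that for $w\in[l,1]$ and $\bar w=\min(w,u_+)$,
\begin{equation}\label{eq-point}
\int_l^w(q_x(t)-t)\,dt\ge(1-\eta)\tilde V_g(\bar w)-(p(x)+P)\chi(w)-C_\eta h(x)^2 .
\end{equation}
Indeed, for $s\in[l,1]$ we have $\int_l^w(s-q_x)\le\int_0^s(G_x-l)_+$. The part of the last integral over $[0,l]$ is at most $Ch^2$, because $g(t)\le l-c(l-t)$ there. So the left side of \eqref{eq-point} is at least
$$\Big[s(w-l)-\frac{w^2-l^2}2-\int_l^s(g-l)\Big]-\int_l^s(G_x-g)-Ch^2 .$$
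If $w\le u_+$, take $s=g^{-1}(w)$. The bracket then equals $V_g(w)$, and $\int_l^s(G_x-g)\le p\chi(w)+Ch\,{\rm dist}(w,\{u_\pm\})$, as one sees by treating $w<b'$ and $w\ge b'$ separately. If $w>u_+$, take $s=w$. The bracket is then at least $-P+c(w-u_+)^2$, and $\int_l^s(G_x-g)\le p+h(w-u_+)$. In both cases \eqref{eq-point} follows by completing a square, using part 1 of Lemma \ref{lem-iso} in the first.

Let $w_0=l$ and $w_{t+1}(x)=G_x(J*w_t(x))$, and interpolate linearly in $t$. This path is increasing, and $E(w_t)\le0$ by Lemma \ref{lem-energy}. Since $F$ ignites, $\int\chi(w_t)$ grows continuously from $0$ to $\infty$. Let $\chi_r=\chi(w_t)$ at the first time when this integral equals $\omega_dr^d$. Integrate \eqref{eq-point}, and use $I(\bar w)\le I(w)$, Lemma \ref{lem-iso} and Pinsker's inequality. For large $r$ we find
$$\int p\chi_r\ge(1-\eta)^2\sigma d\omega_dr^{d-1}-P\omega_dr^d-C_\eta H(F).$$
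Put $r_0=P^{-(d-2)/(d-1)}\log^3(1/P)$, so that $H(F)=o(r_0^{d-1})$. Let $\sigma'=(1-3\eta)\sigma$ and $\Pi(r)=(d-1)\sigma'/r-P$. Then
\begin{equation}\label{eq-major}
\int p\chi_r\ge\int_{B_r}\Pi(|x|)\,dx\qquad(r\ge r_0).
\end{equation}

We now combine these constraints over all scales. Let $R$ be the zero of $\Pi$, and define
\begin{align*}
\lambda(x)&=\frac1v\int_{r_0}^R\chi_r(x)|\Pi'(r)|\,dr,\\
\lambda_*(x)&=\frac1v\int_{r_0}^R\ind_{B_r}(x)|\Pi'(r)|\,dr=\frac1v\,\Pi(\max(|x|,r_0))_+ .
\end{align*}
By \eqref{eq-major}, $\int\lambda p\ge\int\lambda_*\Pi(|x|)\ge v\int\lambda_*^2$. Since $\int\chi_r\chi_{r'}\le|B_r\cap B_{r'}|$, we also have $\int\lambda^2\le\int\lambda_*^2$.

Let $\xi_\alpha$ be defined by \eqref{eq-xi} at the parameter $\alpha$. Then $p(x)=\int\xi_\alpha\,dF_x-\EE\xi_\alpha(U)$, and ${\rm Var}\,\xi_\alpha(U)\to v$. As $\sup\lambda\le\Pi(r_0)/v\to0$, the entropy inequality applied to $\lambda(x)\xi_\alpha$ gives $H_x\ge\lambda p-(1+\eta)v\lambda^2/2$. Hence
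$$H(F)\ge(1-\eta)\frac v2\int\lambda_*^2 ,$$
and \eqref{eq-int} shows that $\liminf\Gamma/\Gamma_1\ge1$.

\subsection{The upper bound}
With $\xi$ as in \eqref{eq-xi}, let $\Xi(t)=\int_0^t(\xi-\EE\xi(U))$. This function is $C^1$, concave, zero at $0$ and $1$, and positive in between. For small $|\lambda|$ let $F^\lambda={\rm id}+\lambda\Xi$ and $f^\lambda=F^\lambda\circ g_\alpha$. As $(\alpha,\lambda)\to(\am,0)$, we have $f^\lambda\to g_{\am}$ in $C^1$ and
$$\partial_\lambda P_{f^\lambda}=\int_{u_-(f^\lambda)}^{u_+(f^\lambda)}\Xi(g_\alpha(s))\,ds\to v .$$
Fix a small $\lambda_0=\lambda_0(\eta)$. For $|\lambda|\le\lambda_0$ and $\alpha$ near $\am$, this derivative lies between $(1-\eta)v$ and $(1+\eta)v$, and the entropy of $F^\lambda$ is at most $(1+\eta)v\lambda^2/2$. Then fix a large $r_1=r_1(\eta)$. For $r\ge r_1$ and $\alpha$ near $\am$, there is a unique $\lambda(r)\in[-\lambda_0,\lambda_0]$ such that $f_r=f^{\lambda(r)}$ has pressure $(d-1)\sigma/r$. The function $\lambda(r)$ is decreasing.

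\begin{lemma}\label{lem-drop}
For $r\ge r_1$ there is a profile $w$ for $f_r$ such that $w\le f_r(J*w)$, $w=u_-(f_r)$ outside $B_{(1+\eta)r}$, and $w(x)>b$ for $|x|<r$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem-iso} with a parameter $\eta'$ much smaller than $\eta^2$. This is allowed if $\lambda_0$ is small and $r_1$ is large. Every profile of radius $r$ has
$$E_{f_r}\ge\sigma\omega_dr^{d-1}(1-d\eta').$$
The profile given by part 3 in the ball $B_{(1+\eta)r}$ has radius greater than $r$, and
$$E_{f_r}\le\sigma\omega_dr^{d-1}\big(d(1+\eta)^{d-1}-(d-1)(1+\eta)^d+O(\eta')\big).$$
The second bound is smaller than the first, because $dy^{d-1}-(d-1)y^d<1$ for $y>1$. So the descent of this profile never reaches radius $r$. Its limit $w$ is radial and nonincreasing, with $r(w)\ge r$. Hence $\{w>b\}$ is a centered ball of radius at least $r$.
\end{proof}

Let $\vartheta=(1+\eta)(1+6\eta)$. Define a medium by $F_x(t)=\min(1,t/\am)$ for $|x|\le2\vartheta r_1$, and by $F_x=F^{\lambda(|x|/\vartheta)_+}$ elsewhere. Its cost is at most
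$$C_\eta+\frac{1+\eta}{(1-\eta)^2}\,\frac1{2v}\int_{|x|>r_1}\Big(\frac{(d-1)\vartheta\sigma}{|x|}-P\Big)_+^2dx .$$
By \eqref{eq-int}, it only remains to show that $F$ ignites.

Let $u=u_{F,\alpha}$. We prove by induction that $u\ge b$ on $B_{(1+2\eta)r}$ for $r=2r_1,2r_1+1,\dots$ The first case holds because $u=1$ on $B_{2\vartheta r_1}$. Assume the claim for $r$. On $B_{(1+6\eta)r}$ we have $F_x\circ g_\alpha\ge f_{r/(1+\eta)}$. The range of $g_\alpha$ stays in a compact subset of $(0,1)$, on which $\Xi$ is bounded below. Therefore
$$u\ge f_r(J*u)+c_\eta/r\qquad\text{on }B_{(1+6\eta)r}.$$
The iterates of $f_r$ started from $0$ and from $b$ converge to $u_-(f_r)$ and $u_+(f_r)$ exponentially fast, uniformly in $r$ and $\alpha$. If $r_1$ is large, the error after $\lfloor\eta r\rfloor$ steps is below $c_\eta/r$. So $u\ge u_-(f_r)$ on $B_{(1+5\eta)r}$, and $u\ge u_+(f_r)$ on $B_{(1+\eta)r}$.

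Thus $u$ dominates the profile of Lemma \ref{lem-drop} on $B_{(1+5\eta)r}$. By Lemma \ref{lem-slide}, it also dominates there the translates of this profile by vectors of length less than $4\eta r-1$. Hence $u(x)\ge b$ for $|x|<(1+4\eta)r-1$, which proves the claim for $r+1$. We conclude that $u\ge b>u_*(\alpha)$ everywhere, so $F$ ignites.

This proves \eqref{eq-large}. The statements about $\alpha_c$ follow, since $P(\alpha)\sim P'(\am)(\alpha-\am)$ with $P'(\am)>0$. \qed

\end{document}
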